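# Non-Bayesian Social Learning with Uncertain Models under Minimal Connectivity and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider social learning over time-varying directed graphs when the agents' models are built from finite evidence. Uribe, Hare, Kaplan, and Jadbabaie identified the limit of the beliefs under three requirements: bounded connectivity windows, known out-degrees, and real-valued messages. We show that the same limit can be reached almost surely with one-bit broadcasts and no knowledge of out-degrees, whenever the links that appear infinitely often form a strongly connected graph. No rule can succeed without this condition. With bounded windows, the one-bit rule matches a fusion center to first order. We also determine the optimal asymptotic variance on every such network. One rule attains it on all of them if and only if the message length at time $k$ grows faster than $\log k$.

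## I. Introduction

Non-Bayesian social learning describes how a group can evaluate hypotheses when each member sees only private signals and the messages of a few neighbors [1], [2]. The agents do not reason about the structure of the network. They follow a fixed local rule, which should eventually give each of them the conclusion of a fusion center.

In the classical formulation, agent $i$ knows its signal law $p^i_\theta$ under every hypothesis $\theta$, and the group minimizes $\sum_i D_{KL}(p^i_{\theta^*}\|p^i_\theta)$ over $\theta$. Uribe, Hare, Kaplan, and Jadbabaie [3], [4] replaced the known laws by finite training samples. Each agent then computes an *uncertain likelihood ratio*, and the network must find the geometric mean of these ratios. Theorem 1 of [3] shows that a rule based on push-sum [5] does so over directed graphs that are strongly connected over windows of a fixed length. Rates, and their dependence on the topology, were left open there.

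Later work treats other parametric models [6], [7] and communication constraints [8]. Push-sum averaging is known to tolerate logarithmically growing windows [9] and certain random graphs [10]. Without out-degrees, deterministic anonymous agents cannot average [11], but randomization gives approximate averages [12], and identifiers allow exact computation in networks that are connected at every step [13]. Row-stochastic methods for time-varying digraphs appear in [14]. With known likelihoods on a fixed graph, one bit per hypothesis suffices to learn [15]. That method passes on rejections of hypotheses and needs no average. Reliable transmission under mere eventual connectivity was studied in [16], for two-way links.

This paper asks how little connectivity and communication the conclusion of [3] requires. As a toy example, suppose that several people each roll a die and compare the outcomes with their own training rolls. Each has a lamp that is on or off at every step. Nobody knows who is watching the lamp or how many people take part, and the gaps between glances may grow arbitrarily fast. Can everyone still learn the exact average of the log-ratios?

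Our contributions are as follows. First, the answer is yes, under a connectivity condition that is necessary for any rule. Second, a simpler rule with slowly growing messages attains the optimal variance on every such network. Third, we prove matching lower bounds on the variance and on the message length.

Several ingredients are borrowed. These are relaying the freshest value from each source [17], random names for anonymous agents [18], storing a string in the bias of a coin [19], polynomial erasure codes [20], and resetting after a failed check [21]. The lower bounds use a covering argument in the style of [22], the information method of [23], and the van Trees inequality [24]. To our knowledge, the one-bit theorem and the two thresholds on message length are new.

**Notation:** Time is a subscript and agents are superscripts. We write $(x)_r=x(x+1)\cdots(x+r-1)$, and $U|_n$ for the first $n$ digits of a string $U$. Entropy $H$ and mutual information $I$ are measured in bits.

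## II. Problem Formulation, Algorithms, and Results

This section presents the model, then the basic update rule, and then the main results.

There are $m\ge2$ agents, a finite hypothesis set $\Theta$, and an alphabet $\{1,\dots,M\}$ with $M\ge 2$. Agent $i$ observes i.i.d. symbols $S^i_1,S^i_2,\dots$ with unknown law $p^i=p^i_{\theta^*}$, and $n^i_k$ is their histogram at time $k$. For each $\theta$ it holds training counts $Z=Z^i_\theta$ with total $R=R^i_\theta$, which we treat as fixed. Its uncertain likelihood ratio [3] is
$$
\Lambda^i_k=\frac{(M)_R}{\prod_l Z_l!}\cdot\frac{\prod_l([n^i_k]_l+1)_{Z_l}}{(k+M)_R},\qquad u^i_k=\log\Lambda^i_k. \tag{1}
$$
We suppress $\theta$, and all statements apply to each hypothesis. The target is
$$
L=\frac1m\sum_{j=1}^m L^j,\qquad L^j=\log\frac{\mathrm{Dirichlet}(p^j;Z^j+\mathbf 1)}{\mathrm{Dirichlet}(p^j;\mathbf 1)}\in[-\infty,\infty).
$$

At time $k\ge0$ every agent broadcasts one message. If $(j,i)\in E_k$, agent $i$ receives the message of $j$ and can use it from time $k+1$ on. Let $N^i_k$ consist of $i$ and its in-neighbors, and let $d^j_k$ be the out-degree of $j$. The rule of [3] starts from $y^i_0=\mu^i_0=1$ and sets
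$$
y^i_{k+1}=\sum_{j\in N^i_k}\frac{y^j_k}{d^j_k+1},\qquad
y^i_{k+1}\log\mu^i_{k+1}=\sum_{j\in N^i_k}\frac{y^j_k\log\mu^j_k}{d^j_k+1}+u^i_{k+1}-u^i_k. \tag{2}
$$
Theorem 1 of [3] states that $\log\mu^i_k\to L$ almost surely if the sequence is *$B$-strongly connected*, meaning that $E_{tB}\cup\dots\cup E_{(t+1)B-1}$ is strongly connected for every $t$.

We replace (2) by the following *table rule*. Let $b_k$ be the number of bits allowed in a message at time $k$. A *schedule* is a nondecreasing integer sequence $\nu(k)\ge1$ that tends to infinity. Put $\hat k=\min\{t:\nu(t)=\nu(k)\}$, and let $[x]_n$ be a point of $2^{-n}\mathbb Z\cap[-2^n,2^n)$ nearest to $x$.

Agent $i$ draws a private string $U^i$ of fair bits, as the digits are needed. Its *record* at time $k$ is
$$
r^i_k=\big(U^i|_{\nu(k)},\ [u^i_{\hat k}]_{\nu(k)}\big).
$$
The two entries are the *label* and the *value*, and $\nu(k)$ is the *level*. The value has one coordinate per hypothesis, so a record of level $n$ has a self-delimiting code of at most $5|\Theta|n$ bits.

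For a finite set of records, the operation $\mathrm{Red}_K$ first deletes each record whose label is a proper prefix of another label. It then keeps one record per label, and finally keeps at most $K$ records, making both choices in lexicographic order. Starting from $T^i_0=\emptyset$, agent $i$ broadcasts its table $T^i_k$ and updates
$$
T^i_{k+1}=\mathrm{Red}_{K_{k+1}}\Big(\{r^i_{k+1}\}\cup\bigcup_{j\in N^i_k}T^j_k\Big),\qquad K_k=\Big\lfloor\frac{b_k}{5|\Theta|\nu(k)}\Big\rfloor, \tag{3a}
$$
$$
\log\mu^i_{k+1}=\text{the mean of the values in }T^i_{k+1}. \tag{3b}
$$
An empty table gives belief $1$.

**Remark 1.** Rule (3) uses private coins. It does not use out-degrees, assigned names, the identity of senders, or any knowledge of $m$. Apart from its counts, an agent stores $O(b_k+\nu(k))$ bits.

Call a link *recurrent* if it belongs to infinitely many $E_k$.

**Assumption 1.** The recurrent links form a strongly connected graph on the $m$ agents.

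No bound is placed on the time between uses of a link. Our main result concerns a one-bit implementation of (3), given in Section III-C. In it, a receiver can tell its incoming links apart, as it can in the information structure of [3].

**Theorem 1.** *There is a rule in which each agent broadcasts one bit per step, knows neither $m$ nor its out-degree, and for which the following hold.*

*(a) On every graph sequence satisfying Assumption 1, $\log\mu^i_k\to L$ almost surely for every agent $i$.*

*(b) If the sequence is $B$-strongly connected for some unknown $B$, and $L$ is finite, then*
$$
\log\mu^i_k=\frac1m\sum_{j=1}^m\log\Lambda^j_k+o_P(k^{-1/2}).
$$

To describe rates on general networks, let $\tau^{ij}_k$ be the number of signals of $j$ that can have influenced $i$ by time $k$. Thus $\tau^{ii}_k=k$ and, for $j\ne i$,
$$
\tau^{ij}_0=0,\qquad \tau^{ij}_{k+1}=\max_{l\in N^i_k}\tau^{lj}_k .
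$$
Under Assumption 1 every $\tau^{ij}_k$ tends to infinity, as one sees by following a path of recurrent links. Define
$$
\sigma_j^2=\sum_{l:Z^j_l>0}\frac{(Z^j_l)^2}{p^j_l}-(R^j)^2,\qquad v^i_k=\frac1{m^2}\sum_{j=1}^m\frac{\sigma_j^2}{\tau^{ij}_k}. \tag{4}
$$
An instance is *regular* if different agents have independent signals, all $p^j_l>0$, and all $\sigma_j>0$. The last condition says that $Z^j\ne R^jp^j$.

**Theorem 2.** *Rule (3) has the following properties, for a schedule that depends only on $(b_k)$.*

*(a) Let $b_k\to\infty$, however slowly. With probability one, $\log\mu^i_k\to L$ for every agent, simultaneously on all graph sequences satisfying Assumption 1.*

*(b) Let $b_k/\log k\to\infty$. For every regular instance and every fixed sequence satisfying Assumption 1,*
$$
(\log\mu^i_k-L)\big/\sqrt{v^i_k}\ \Rightarrow\ \mathcal N(0,1).
$$

For the lower bounds, a *rule* is any measurable way to compute an agent's messages and beliefs from its evidence, signals, coins, out-degrees, and received messages. Memory is unlimited. Except in part (c), agents may also know $m$, their own index, and the index of each sender.

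**Theorem 3.**

*(a) Suppose that Assumption 1 fails and all $R^j\ge1$. Then no rule achieves $\log\mu^i_k\to L$ almost surely for all agents and all positive signal laws.*

*(b) Let Assumption 1 hold and let the instance with laws $p=(p^j)$ be regular. For every rule and every neighborhood $\mathcal O$ of $p$,*
$$
\liminf_{k\to\infty}\ \sup_{p'\in\mathcal O}\ \frac{\mathbb E_{p'}(\log\mu^i_k-L(p'))^2}{v^i_k(p)}\ge1 .
$$

*(c) Suppose that agents do not know $m$ and see only the multiset of incoming messages. If $\liminf b_k<\infty$, no rule has the property in Theorem 2(a).*

*(d) Let $m\ge7$ be odd and let each $b_k$ be finite. Suppose that a rule makes $(\log\mu^i_k-L)/\sqrt{v^i_k}$ tight for every agent, every regular instance, and every sequence satisfying Assumption 1. Then*
$$
\liminf_{k\to\infty}\frac{b_k}{\log_2k}\ge\frac{m-3}{8}.
$$

Theorems 1(a) and 3(a) give the exact connectivity condition for the conclusion of [3]. Theorems 2(b) and 3(b) show that the topology affects the best possible accuracy only through the counts $\tau^{ij}_k$. Since $m$ is arbitrary in Theorem 3(d), the growth condition in Theorem 2(b) is necessary even for the optimal order of the error. In particular, a fixed number of $O(\log k)$-bit scalars per message cannot give that order on all networks.

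Theorem 1 is a result about communication. Its rule stores its whole history and has large constants. Rule (3) is much simpler, and Theorem 2(a) allows the graphs to be chosen by an adversary who sees all signals and coins.

## III. Pooling and Transmitting Uncertain Likelihood Ratios

This section develops the tools for the proofs. We first show that the rule has to change, because (2) can fail when the windows grow only logarithmically.

**Proposition 4.** *There is a two-agent sequence satisfying Assumption 1, with windows of length $O(\log k)$, on which $L$ is finite and the log-beliefs of rule (2) are almost surely unbounded.*

*Proof.* Give both agents $M=2$, $Z=(1,0)$, and $p=(1/2,1/2)$. Then $\Lambda^1_k=2([n^1_k]_1+1)/(k+2)$, so $k|u^1_{k+1}-u^1_k|\to1$ almost surely. Let $(1,2)$ always be present, and let $(2,1)$ be present at the times $k_n=\lfloor2n\log_2n\rfloor$. At every other step,
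$$
y^1_{k+1}=y^1_k/2,\qquad \log\mu^1_{k+1}-\log\mu^1_k=(u^1_{k+1}-u^1_k)/y^1_{k+1}. \tag{5}
$$
At least $2\log_2n$ such steps lie between $k_n$ and $k_{n+1}$, and $y^1_k\le2$ always. The last of them therefore changes $\log\mu^1$ by at least $(1-o(1))n^2/(2k_{n+1})$, which tends to infinity. ∎

### A. The Fluctuations of a Local Ratio

**Lemma 5.** *Almost surely $u^j_t\to L^j$. If $L^j$ is finite, then*
$$
u^j_t-L^j=\frac1t\sum_{s=1}^t\xi_s+O_P(1/t),
$$
*where the $\xi_s$ are i.i.d. with mean $0$ and variance $\sigma_j^2$. In that case $u^j_t-u^j_k=o_P(k^{-1/2})$ for deterministic $t\le k$ with $t/k\to1$.*

*Proof.* Drop the index $j$. By (1),
$$
u_t=\log\frac{(M)_R}{\prod_lZ_l!}+\sum_l\sum_{r=1}^{Z_l}\log\frac{[n_t]_l+r}{t}-\sum_{r=0}^{R-1}\log\frac{t+M+r}{t}.
$$
The strong law gives the limit, as in [3]. Taylor expansion at $n_t/t=p$ gives the second claim, with $\xi_s=Z_{S_s}/p_{S_s}-R$. The sample means at times $t$ and $k$ differ by a centered variable of variance $\sigma^2(1/t-1/k)=o(1/k)$. ∎

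### B. An Exact Representation of the Beliefs

Suppose that $K_k\to\infty$. Almost surely the strings $U^j$ are distinct. There is then a time $k_*\ge1$ such that the labels $U^j|_{\nu(k_*)}$ are distinct and $K_k\ge m$ for all $k\ge k_*$. This time does not depend on the graphs or the signals.

**Lemma 6.** *If $\tau^{ij}_k\ge k_*$ for every $j$, then $T^i_k$ consists exactly of the $m$ records $r^j_{\tau^{ij}_k}$, $j=1,\dots,m$.*

*Proof.* Of two labels produced by the same agent, one is a prefix of the other. Hence the first two steps of the reduction leave at most one record per agent, and the capacity plays no role from time $k_*$ on. By induction, each record in the union that defines $T^i_k$ equals $r^l_t$ for some $l$ and some $t\le\tau^{il}_k$.

We show by induction on $k$ that $\tau=\tau^{ij}_k\ge k_*$ implies $r^j_\tau\in T^i_k$. The record belongs to the union. It is the agent's own record if $j=i$, and otherwise it lies in the table of some $l\in N^i_{k-1}$ with $\tau^{lj}_{k-1}=\tau$. Any record in the union whose label equals or extends that of $r^j_\tau$ must come from $j$. Its level is then at most $\nu(\tau)$, so it equals $r^j_\tau$. Thus $r^j_\tau$ survives. ∎

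This is a finite-time statement. Under $B$-strong connectivity, the set of agents reached from $j$ grows in every complete window until it contains everyone. Hence $\tau^{ij}_k\ge k-mB$, and the network costs a delay of at most $mB$ steps. The analysis of (2) in [3] involves a constant as large as $m^{mB}$.

### C. A One-Bit Implementation

A sender does not know when it is heard, so it cannot simply send its table digit by digit. We store digits in the bias of a random bit instead. Decoding can then go wrong, and a false record would distort the average forever. The receiver may be unable to correct the error, because the link may never appear again. We therefore have the *sender* check what was attributed to it.

For a binary word $w$, padded with zeros if finite, put
$$
\beta(w)=\tfrac14+\sum_{t\ge1}w_t3^{-t}\in[\tfrac14,\tfrac34].
$$
Words that differ within their first $d$ digits have values at least $3^{-d}/2$ apart. To *read $d$ digits* from a collection of bits, take their mean and return the first $d$ digits of a word whose value is nearest to it. The result is $w|_d$ whenever the mean is at distance less than $3^{-d}/4$ from $\beta(w)$.

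**State.** An agent holds a triple $(g,T,C)$, initially $(0,\emptyset,\emptyset)$. Here $g$ is a nonnegative integer called the *generation*, $T$ is a table, and $C$ is a finite set of *reports*, defined below. Tables are reduced with no capacity limit, and $\nu(k)=\lceil\log^2(k+2)\rceil$.

To *merge* a triple $(g',T',C')$, the agent adds $C'$ to $C$ and treats the table as follows:

- if $g'>g$, it replaces $(g,T)$ by $(g',\mathrm{Red}_\infty T')$;
- if $g'=g$, it replaces $T$ by $\mathrm{Red}_\infty(T\cup T')$;
- if $g'<g$, it ignores $T'$.

Fix a prefix-free binary code for triples in which every code word starts with $1$, and in which the length of $(g,T,\emptyset)$ is at most linear in $g$ and the total length of the records. At each time $k\ge0$ the agent appends the code word of its triple to a string, its *diary*.

**Sending.** Time is divided into stages $h=1,2,\dots$. Stage $h$ has $2^h$ *epochs*. Each epoch has $2^h$ *slots*, indexed by the field $\mathbb F_{2^h}$, and each slot has $2^{8h}$ steps. Let $\Delta_h=\lceil2^{h/2}\rceil$.

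At the start of an epoch, the agent takes the code word of $(g,T,\emptyset)$. If it has at most $\Delta_h$ digits, they become the coefficients of a polynomial $f$ over $\mathbb F_{2^h}$ of degree less than $\Delta_h$, starting with the constant term. Otherwise $f=0$. Throughout slot $x$, the agent broadcasts fresh independent bits with mean $\beta(w)$. The word $w$ consists of the first $h$ digits of the diary, followed by the $h$ digits of $f(x)$.

**Reading.** On each incoming link, the receiver makes two kinds of *claims*.

- *Slow claims.* After the $n$th bit on the link, it reads $\lfloor\frac1{10}\log_3n\rfloor$ digits from all $n$ bits. It claims that the sender's diary begins with them.
- *Fast claims.* In each slot in which the link delivers at least $2^{7h}$ bits, it reads $2h$ digits from those bits and keeps the last $h$. If an epoch yields at least $\Delta_h$ such values, it interpolates the first $\Delta_h$ of them. It claims that the result is the sender's polynomial for that epoch.

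Both kinds concern data that the sender has already produced. The receiver parses the claimed digits or coefficients into code words, from the start and as far as possible, and merges the resulting triples. It then adds a *report* to $C$. The report consists of the claim, the receiver's generation after these merges, and the *transcript* of all times and bits received so far on the link.

**Checking.** An agent *rejects* a report in $C$ if it broadcast exactly the transcript's bits at the transcript's times, and the claim is false when applied to its own past. If a rejected report carries a generation $g'\ge g$, the agent replaces $(g,T)$ by $(g'+1,\emptyset)$.

In each update the agent processes its claims, performs the checks, adds its current record to $T$, reduces, and outputs (3b). Call a record *genuine* if it equals some $r^j_t$.

**Lemma 7.** *Fix a sequence satisfying Assumption 1. Almost surely:*

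*(i) only finitely many false claims are made;*

*(ii) all agents eventually stay in the same generation $G$;*

*(iii) every table ever held in generation $G$ contains only genuine records.*

*Proof.* (i) A link that is not recurrent gives finitely many claims. Consider a recurrent link, and let $\omega$ be the sender's complete diary. If the $s$th use of the link falls in stage $h$, then $s\le2^{10h+1}$. The conditional mean of that bit is therefore within $3^{-h}/2\le s^{-0.15}$ of $\beta(\omega)$.

By Azuma's inequality and the Borel–Cantelli lemma, the average of the first $n$ bits differs from the average of their conditional means by $O(n^{-1/3})$ almost surely. It is thus within $O(n^{-0.15})$ of $\beta(\omega)$. A slow claim tolerates any error below $n^{-0.1}/4$, so slow claims are eventually true.

Given the past, the bits within a slot are i.i.d. By Hoeffding's inequality, a slot of stage $h$ is misread with probability at most $2\exp(-(128/81)^h/8)$. The stage has $4^h$ slots, so these probabilities are summable. Hence fast claims are also eventually true.

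(ii) Given the past, two distinct agents broadcast different bits with probability at least $1/4$ at any step. Thus the transcript of a recurrent link eventually matches no agent except its true sender. Together with (i), this shows that only finitely many of the reports created by receivers can ever be rejected. Every other report first appeared in the parsing of a false claim, and there are finitely many of those.

A new generation number can arise only from a false claim or a rejected report. The generations are therefore bounded, and they are nondecreasing.

Over a recurrent link $(j,i)$, true slow claims cover longer and longer prefixes of the diary of $j$. So $i$ eventually merges every triple that $j$ writes. By Assumption 1 the final generations all have the same value $G$. Since reports are never deleted, every report also reaches every agent.

(iii) Suppose that parsing a false claim produced a triple of generation $G$. The report filed for that claim would carry a generation of at least $G$. It would reach the true sender, who would reject it and move to a generation above $G$. This contradicts (ii).

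Hence a table of generation $G$ is formed only from the agent's own records and from tables that were actually held earlier in generation $G$. Induction on time proves (iii). ∎

## IV. Convergence of Social Learning under Minimal Connectivity

We now combine the lemmas to prove the two positive results.

*Proof of Theorem 1.* Work on the event of probability one on which Lemma 7 holds, every $u^j_t$ converges to $L^j$, and the labels are distinct at some level $n_*$. For $n\ge n_*$, let $X(j,n)$ be the set of agents that are in generation $G$ and hold a record of $j$ of level at least $n$.

By Lemma 7(iii), such a record can be displaced only by a record of $j$ of higher level. So $X(j,n)$ never shrinks. It eventually contains $j$, and an agent joins it upon merging a triple from a member.

(a) Diaries are eventually read over every recurrent link, so $X(j,n)$ eventually contains all agents. A reduced table of genuine records has at most one record per agent. Each table therefore eventually has exactly one record from each agent, and their levels tend to infinity. Their values tend to $L^1,\dots,L^m$, also when some $L^j=-\infty$. This proves (a).

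(b) A time $k$ in stage $h$ satisfies $k\asymp2^{10h}$ for large $h$. In all sufficiently late epochs, every agent is in generation $G$ and every claim is true. Moreover, the code word of $(g,T,\emptyset)$ has $O(\log^2k)$ digits, which is less than $\Delta_h$.

Suppose that $X(j,n)$ is a nonempty proper subset of the agents at the start of such an epoch. Each complete window contains a link that leaves this subset. One such link is therefore used at least $(2^{9h}/B-2)/m^2$ times during the epoch. A link that yields no fast claim is used at most
$$
\Delta_h2^{8h}+2^h2^{7h}=O(2^{8.5h})
$$
times. For large $h$, the first link thus yields a fast claim, and $X(j,n)$ grows. After $m$ epochs it contains everyone.

For large $k$, let $k'$ be the start of the last $m$ complete epochs before $k$. Then $k-k'=O(k^{0.9})$, so $\nu(k')\ge\nu(k)-1$. Taking $n=\nu(k')$ shows that the record of $j$ in any table at time $k$ is $r^j_{k'}$ or $r^j_k$.

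The two possible values are roundings of $u^j_t$ at two deterministic times $t$, each with $t/k\to1$. The rounding error is eventually at most $2^{1-\nu(k)}=o(1/k)$. By Lemma 5, both values equal $u^j_k+o_P(k^{-1/2})$. Averaging over $j$ proves (b). ∎

*Proof of Theorem 2.* (a) Take any schedule with $\nu(k)=o(b_k)$, for example $\nu(k)=1+\lfloor\inf_{t\ge k}\sqrt{b_t}\rfloor$. Then $K_k\to\infty$. The event that the $U^j$ are distinct and all $u^j_t\to L^j$ has probability one and does not involve the graphs. On this event, for any sequence satisfying Assumption 1 and all large $k$, Lemma 6 gives
$$
\log\mu^i_k=\frac1m\sum_{j=1}^m\big[u^j_{\hat\tau_j}\big]_{\nu(\tau_j)},\qquad\tau_j=\tau^{ij}_k. \tag{6}
$$
Every $\tau_j$ tends to infinity, so the right side tends to $L$.

(b) Put
$$
\gamma(k)=\inf_{t\ge k}\sqrt{b_t/\log(t+2)},\qquad \nu(k)=1+\lfloor\gamma(k)\log(k+2)\rfloor .
$$
Then $\gamma$ is nondecreasing and tends to infinity, $\nu(k)=o(b_k)$, and $2^{-\nu(k)}=o(1/k)$. Since $\nu(\hat k)=\nu(k)$, we have $\gamma(\hat k)\log\frac{k+2}{\hat k+2}<1$, and hence $\hat k/k\to1$.

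By Lemma 5, the independent variables
$$
Y_j=\sqrt{\tau_j}\,\big([u^j_{\hat\tau_j}]_{\nu(\tau_j)}-L^j\big)/\sigma_j
$$
converge jointly to a standard normal vector. By (6), the normalized error eventually equals $\sum_jc_jY_j$, where $c_j=\sigma_j/(m\sqrt{\tau_jv^i_k})$ and $\sum_jc_j^2=1$. Every subsequence has a further subsequence along which $(c_j)$ converges, and along it the limit is $\mathcal N(0,1)$. ∎

**Remark 2.** If $m$ is known, take $\nu(k)=\lceil\log_2(k+2)\rceil$ and $b_k=5|\Theta|m\nu(k)$. Then $K_k=m$, which suffices for Lemma 6, and $\hat k\asymp k$. By (6) and Lemma 5 the normalized error is tight. The order $m\log k$ in Theorem 3(d) is therefore exact.

## V. Limits of Social Learning with Uncertain Models

In this section we prove Theorem 3. Different agents have independent signals throughout. For any rule, induction on $k$ shows that $\mu^i_k$ depends on the signals of $j$ only through the first $\tau^{ij}_k$ of them. We also recall one auxiliary result.

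**Lemma 8** (van Trees inequality [24]). *Let $P_s$, $|s|\le c$, be a smooth family of positive laws on a finite set, with Fisher information $J(s)$, and let $\psi$ be smooth. Draw $s$ from the density $c^{-1}\cos^2(\pi s/2c)$. Every estimator $\hat\psi$, possibly randomized, satisfies*
$$
\mathbb E(\hat\psi-\psi(s))^2\ge\frac{(\mathbb E\psi'(s))^2}{\mathbb EJ(s)+\pi^2/c^2}.
$$

*Proof of Theorem 3(a).* Some nonempty proper set of agents receives no link from outside after a finite time. For $i$ in this set and $j$ outside it, $\tau^{ij}_k$ is bounded. Choose two positive laws for $j$ with different values of $L^j$, and keep the other laws fixed. The two resulting distributions of $(\mu^i_k)_{k\ge0}$ have the same null sets. They cannot converge almost surely to different constants. ∎

*Proof of Theorem 3(b).* Write $\tau_j=\tau^{ij}_k$ and $v=v^i_k(p)$. Set
$$
p^j(s)=p^j+s\,\epsilon_j(Z^j-R^jp^j),\qquad \epsilon_j=\frac1{m\tau_j\sqrt v}\le\frac1{\sigma_j\sqrt{\tau_j}} .
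$$
Since $\epsilon_j\to0$, for fixed $c$ and large $k$ these laws lie in $\mathcal O$ for all $|s|\le c$. Uniformly on this interval, the function $\psi(s)=L(p(s))$ and the information in the available signals satisfy
$$
\psi'(s)\sim\frac1m\sum_j\epsilon_j\sigma_j^2=\sqrt v,\qquad J(s)\sim\sum_j\tau_j\epsilon_j^2\sigma_j^2=1 .
$$
By Lemma 8 the lower limit is at least $1/(1+\pi^2/c^2)$. Let $c\to\infty$. ∎

*Proof of Theorem 3(c).* Suppose that $b_k\le b$ infinitely often and that such a rule exists. Take $2^{b+1}$ independent pairs of agents $(i_s,j_s)$ whose targets are finite and distinct. With probability one, the guarantee holds for each pair and for each union of two pairs. Fix such an outcome, and run each pair in isolation with both of its links always present.

There are fewer than $2^{b+1}$ strings of length at most $b$. Hence there are $s\ne t$ such that $i_s$ and $i_t$ send the same message at infinitely many times. At those times, replace the links $(i_s,j_s)$ and $(i_t,j_t)$ by $(i_s,j_t)$ and $(i_t,j_s)$.

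No agent's received messages or out-degree change, so the two pairs keep their different limits. But every link of the cycle $i_s\to j_t\to i_t\to j_s\to i_s$ is recurrent. The four agents thus satisfy Assumption 1 and must have a common limit, which is a contradiction. ∎

For the last part, two relays hear groups of agents, and neither knows whether the groups overlap. Avoiding double counting forces them to describe individual members.

*Proof of Theorem 3(d).* Write $m=2a+3$. Use $2a-1$ *sources*, two *relays*, an *observer* $o$, and a *spare* agent.

*Step 1: the instance.* Give every agent the evidence $Z=(1,0,\dots,0)$. For source $j$, let $p^j_1=e^{-1-\eta_j}$ and let the other symbols be equally likely, where the $\eta_j$ are independent and uniform on $[0,1]$. The other four agents have fixed positive laws. Every such instance is regular, and $mL=\text{const}-\sum_j\eta_j$.

*Step 2: the network.* Call a pair $(A,A')$ of sets of sources *admissible* if it covers all sources and $|A|,|A'|\le a$. Either the two sets are disjoint, or both have size $a$ and they share exactly one source. An *episode at time $k$* has two steps.

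- At time $k-1$, the sources in $A$ send to the first relay and those in $A'$ send to the second. The sources outside $A\cap A'$ also send to the spare agent. The spare agent sends to $o$, and $o$ sends to all sources.
- At time $k$, both relays send to $o$.

The out-degrees do not depend on $(A,A')$, since each source has out-degree $2$.

Choose times $k_1<k_2<\cdots$ along which $b_k/\log_2k$ tends to its lower limit. Make them so sparse that the episodes are disjoint and
$$
\sum_{n'<n}(b_{k_{n'}-1}+b_{k_{n'}}+2)=o(\log k_n).
$$
Run an episode at each $k_n$, with independent uniform admissible pairs, and use no other links. Every realization satisfies Assumption 1, and $\tau^{oj}_{k_n+1}\ge k_n-1$ for all $j$.

Write $k=k_n$, $Q=\lceil\sqrt k\,\rceil$, and $\lambda=\log_2Q$. For every realization of the laws and graphs, $v^o_{k+1}=O(1/k)$. Tightness and dominated convergence therefore give
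$$
\mathbb P\big(|\log\mu^o_{k+1}-L|>\lambda/Q\big)\to0 . \tag{7}
$$
There are finitely many admissible pairs, so (7) remains true when the pair of the $n$th episode is fixed.

*Step 3: conditioning on the past.* Let $D_j$ consist of $\eta_j$ and all signals and coins of source $j$. Let $F$ consist of the earlier admissible pairs, all signals and coins of the four other agents, and the messages delivered in earlier episodes.

Given the first two components of $F$, prescribing the earlier messages imposes one separate condition on each $D_j$. Hence the $D_j$ are independent given $F$. The variable $X_j=\lfloor Q\eta_j\rfloor$ is uniform on $Q$ values, and the earlier messages have entropy $o(\lambda)$. Thus
$$
H(X_j\mid F)\ge\lambda-o(\lambda). \tag{8}
$$

Let $W_A$ be the message of the first relay at time $k$ if it hears $A$. It is a function of $F$ and $(D_j)_{j\in A}$, and does not depend on $A'$. Define $W'_{A'}$ in the same way for the second relay. Put $\Sigma_A=\sum_{j\in A}X_j$, and let $\Sigma$ be the sum over all sources.

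*Step 4: what the messages determine.* The observer's belief is a function of $(F,W_A,W'_{A'})$. By (7), it locates $\Sigma$ within $O(\lambda)$ with probability tending to one. Since $\Sigma$ takes $O(Q)$ values, Fano's inequality gives
$$
H(\Sigma\mid F,W_A,W'_{A'})=o(\lambda)\quad\text{for every admissible pair.} \tag{9}
$$
Let $|A|=a$ and apply (9) to $(A,A^c)$. Conditional independence gives
$$
H(\Sigma_A\mid F,W_A)=H\big(\Sigma_A\mid F,W_A,(D_j)_{j\notin A}\big)\le H(\Sigma\mid F,W_A,W'_{A^c})=o(\lambda).
$$
In the same way, $H(\Sigma_{A'}\mid F,W'_{A'})=o(\lambda)$ when $|A'|=a$.

Now let $(A,A')$ be admissible with $A\cap A'=\{j\}$. Then $X_j=\Sigma_A+\Sigma_{A'}-\Sigma$, so $H(X_j\mid F,W_A,W'_{A'})=o(\lambda)$. With (8), this gives
$$
\lambda-o(\lambda)\le I(D_j;W_A,W'_{A'}\mid F)\le I(D_j;W_A\mid F)+I(D_j;W'_{A'}\mid F). \tag{10}
$$
The second inequality holds because the two messages are independent given $(F,D_j)$.

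*Step 5: averaging.* Since the $D_j$ are independent given $F$,
$$
\sum_{j\in A}I(D_j;W_A\mid F)\le H(W_A)\le b_k+1,
$$
and likewise for $A'$. Average (10) over all overlapping admissible pairs. Given either set, the shared source is uniform in that set. We obtain $\lambda-o(\lambda)\le2(b_k+1)/a$. As $\lambda\sim\frac12\log_2k$, the lower limit of $b_k/\log_2k$ is at least $a/4=(m-3)/8$. ∎

## VI. Numerical Example

We evaluate the formulas for the two agents of Proposition 4, where $\sigma_1^2=\sigma_2^2=1$. No simulation is involved. The link $(1,2)$ is always present, and a fusion center has asymptotic variance $1/(2k)$.

| Times at which $(2,1)$ appears | Agent 1 under rule (2), by (5) | Optimal variance $v^1_k$, attained by rule (3) |
|---|---|---|
| multiples of $B\ge2$ | converges, with a jump of at least $(1-o(1))2^{B-2}/k$ in every period | asymptotic to $1/(2k)$ |
| $\lfloor2n\log_2n\rfloor$ | diverges | asymptotic to $1/(2k)$ |
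| $2^n$ | diverges | between $1/(2k)$ and $3/(4k)$ |
| $2^{2^n}$ | diverges | of order $k^{-1/2}$ just before the link returns |

In the first row with $B=40$, the constant $2^{B-2}$ is about $2.7\times10^{11}$, while rule (3) incurs a delay of at most $40$ steps. In the last row the parametric rate is lost, and Theorem 3(b) shows that no rule can recover it.

## VII. Conclusions

The limit found in [3] can be learned exactly when the recurrent links form a strongly connected graph. One bit per step is enough, and out-degrees are not needed. The optimal variance on each network is given by (4), and attaining its order on all networks of size $m$ takes $\Theta(m\log k)$ bits per message.

Two questions remain open. Theorem 1 uses distinguishable incoming links and a fixed graph sequence, while Theorem 3(c) rules out bounded messages when both conditions are dropped. We do not know whether either condition alone suffices. It is also open how far the memory of the one-bit rule can be reduced.

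## References

[1] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games Econ. Behav.*, 2012.

[2] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Autom. Control*, 2017.

[3] C. A. Uribe, J. Z. Hare, L. Kaplan, and A. Jadbabaie, "Non-Bayesian social learning with uncertain models over time-varying directed graphs," arXiv:1909.04255.

[4] J. Z. Hare, C. A. Uribe, L. Kaplan, and A. Jadbabaie, "Non-Bayesian social learning with uncertain models," arXiv:1909.09228.

[5] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," *FOCS*, 2003.

[6] J. Z. Hare, C. A. Uribe, L. Kaplan, and A. Jadbabaie, "Non-Bayesian social learning with Gaussian uncertain models," arXiv:1910.11251.

[7] J. Z. Hare, C. A. Uribe, L. Kaplan, and A. Jadbabaie, "A general framework for distributed inference with uncertain models," arXiv:2011.10669.

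[8] J. Z. Hare, C. A. Uribe, L. Kaplan, and A. Jadbabaie, "Communication constrained learning with uncertain models," *ICASSP*, 2020.

[9] A. Olshevsky, I. Ch. Paschalidis, and A. Spiridonoff, "Fully asynchronous push-sum with growing intercommunication intervals," arXiv:1802.08634.

[10] P. Rezaeinia, B. Gharesifard, T. Linder, and B. Touri, "Push-sum on random graphs," arXiv:1708.00915.

[11] J. M. Hendrickx and J. N. Tsitsiklis, "Fundamental limitations for anonymous distributed systems with broadcast communications," *Allerton*, 2015.

[12] B. Charron-Bost and P. Lambein-Monette, "Randomization and quantization for average consensus," *IEEE CDC*, 2018.

[13] F. Kuhn, N. Lynch, and R. Oshman, "Distributed computation in dynamic networks," *STOC*, 2010.

[14] L. Liang, Y. Song, and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

[15] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, "Distributed inference with sparse and quantized communication," *IEEE Trans. Signal Process.*, 2021.

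[16] Y. Afek and E. Gafni, "End-to-end communication in unreliable networks," *PODC*, 1988.

[17] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, "Distributed state estimation over time-varying graphs: Exploiting the age-of-information," *IEEE Trans. Autom. Control*, 2022.

[18] Y. Afek and Y. Matias, "Elections in anonymous networks," *Inf. Comput.*, 1994.

[19] S. Aaronson and A. Drucker, "Advice coins for classical and quantum computation," *ICALP*, 2011.

[20] I. S. Reed and G. Solomon, "Polynomial codes over certain finite fields," *J. SIAM*, 1960.

[21] B. Awerbuch, B. Patt-Shamir, and G. Varghese, "Self-stabilization by local checking and correction," *FOCS*, 1991.

[22] D. Angluin, "Local and global properties in networks of processors," *STOC*, 1980.

[23] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

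[24] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.
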